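\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\title{Fair Allocation of Indivisible Leontief Tasks on Several Machines:\\ Any Two Guarantees, but Not All Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with Leontief preferences wants to run as many indivisible tasks as possible, each of which needs several goods in fixed amounts. When the goods form a single pool, Parkes, Procaccia and Shah showed that some allocation is envy-free up to one task (EF1), is Pareto optimal (PO), and provides sharing incentives (SI). We determine what remains of this theorem when the goods are spread over heterogeneous machines, every task must fit on one machine, and agents may have placement constraints. As in their work, copies may stay unassigned.

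Any two of the three guarantees can always be met. An EF1 and PO allocation always exists. So does an \emph{exactly} envy-free allocation that gives every agent its \emph{full} maximin share, which implies SI. With $m$ goods, the latter can also be made $\mathcal{O}(m)$-approximately PO, up to one task per agent. In contrast, the three guarantees together are incompatible. This happens already on two machines with placement constraints, and on a larger cluster without them. With placement constraints, the incompatibility persists when all three guarantees are relaxed by a factor that grows polynomially with the numbers of agents and goods.
\end{abstract}

\section{Introduction}

Suppose that a company shares its servers among its teams. A task of a team needs fixed numbers of cores and accelerators, and it must find all of them on the \emph{same} server. Some teams may use only some of the servers. The operator would like to make three promises. No team is worse off than with an equal slice of every server (\emph{sharing incentives}, SI). No team could run two more tasks by taking the bundle of another team instead of its own (\emph{envy-freeness up to one task}, EF1). No rearrangement helps one team without hurting another (\emph{Pareto optimality}, PO).

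\begin{example}\label{ex:intro}
There are two servers, twenty teams, and three kinds of accelerators. The table lists the supplies of the servers and the demands per task.
\begin{center}\small\upshape
\begin{tabular}{lrrrrl}
\toprule
 & cores & acc.\ 1 & acc.\ 2 & acc.\ 3 & may use\\
\midrule
Server $A$ & $2001$ & $400$ & $400$ & $400$ & \\
Server $B$ & $6020$ & $20$ & $20$ & $20$ & \\
\midrule
Team $z$ & $301$ & $1$ & $1$ & $1$ & $A$, $B$\\
Team $y_1$ & $100$ & $20$ & $0$ & $0$ & $A$, $B$\\
Team $y_2$ & $100$ & $0$ & $20$ & $0$ & $A$, $B$\\
Team $y_3$ & $100$ & $0$ & $0$ & $20$ & $A$, $B$\\
Group $P$ (six teams) & $2$ & $0$ & $0$ & $0$ & $A$\\
Group $W$ (ten teams) & $2$ & $0$ & $0$ & $0$ & $B$\\
\bottomrule
\end{tabular}
\end{center}
Team $z$ is entitled to a task. On $A$, this task would be envied by the teams in $P$. On $B$, it pushes $y_1,y_2,y_3$ onto $A$, and then exchanging places with them makes room for an extra task. We will see that the operator cannot keep all three promises.
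\end{example}

On a single server, the three promises can always be kept. This is a theorem of Parkes, Procaccia and Shah~\cite{PPS}, and it is the counterpart for indivisible tasks of the fairness and efficiency guarantees of Dominant Resource Fairness (DRF)~\cite{DRF}. Inamdar, Jain and Pandey~\cite{IJP} recently returned to this model with the requirement that every copy be assigned. They showed that EF1 and PO remain compatible. They also showed that exactly envy-free allocations exist if every agent demands at least two goods, although such allocations may have welfare $0$.

Both papers are motivated by clusters, and both treat a cluster as one pool of goods. In a pool, the utilities of a non-wasteful allocation determine its bundles, and hence who envies whom. On several machines, envy also depends on \emph{where} the tasks run. A Pareto improvement can therefore create envy towards an agent whose utility it does not change.

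In this paper, we settle which combinations of the three guarantees survive: \emph{on several machines, any two of them can always be achieved, but all three cannot}.

\paragraph{Our Contribution.}
There are $n$ agents and $m$ goods. Our positive results allow copies to stay unassigned, as in~\cite{PPS}. Our negative results hold whether or not this is allowed.
\begin{itemize}[leftmargin=*]
\item \textbf{EF1 and PO.} Every instance has an EF1 and PO allocation, for any machines and placement constraints (Thm.~\ref{thm:ef1po}). Computing one is FPT parameterized by the number of agents plus the number of machines. On one machine, it takes polynomial time.

\item \textbf{Exact envy-freeness and maximin shares.} Every instance has an exactly envy-free allocation that gives every agent its maximin share, even if demands depend on the machine (Thm.~\ref{thm:efmms}). Maximin shares imply SI and are preserved by Pareto improvements, so this gives the other two pairs. The same allocation approximates the Nash welfare, with utilities shifted by one, within a factor of $16m+1$. No SI allocation can improve this factor by more than $\mathcal{O}(\log m)$ in the worst case (Prop.~\ref{prop:nash}).

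\item \textbf{Incompatibility of all three.} EF1, PO and SI are incompatible on two machines with four goods and placement constraints (Thm.~\ref{thm:two}). EF1, PO and maximin shares are incompatible even without placement constraints (Thm.~\ref{thm:free}).

\item \textbf{Incompatibility of approximations.} With placement constraints, the conflict remains if EF1 and PO are relaxed by a factor $K$ and every agent with a positive SI share is promised just one task. The instance has $\mathcal{O}(K^{11})$ agents and goods (Thm.~\ref{thm:gap}). In contrast, if there are no placement constraints and every task fits on every machine, then EF1 and PO are compatible with half the maximin share, rounded down (Cor.~\ref{cor:large}).
\end{itemize}

\paragraph{Related Work.}
Wang et al.~\cite{DRFH} extended DRF to heterogeneous servers with divisible tasks and obtained envy-freeness and PO; placement constraints are treated in~\cite{TSF}. Indivisible tasks on several machines were studied by Friedman, Ghodsi and Psomas~\cite{FGP}; see also~\cite{Psomas}. In a model where tasks run in isolated containers, they gave impossibility results for deterministic mechanisms, and a randomized mechanism that is fair, efficient and strategyproof \emph{ex ante}. Our guarantees concern a single allocation, and our negative results involve no incentive requirement. The rule behind Theorem~\ref{thm:ef1po} adapts the task-by-task filling of~\cite{DRF,PPS}.

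Outside additive valuations, guarantees of this kind often fail. Envy-freeness up to one item is incompatible with PO for submodular valuations~\cite{MS}. For dichotomous preferences with complements, two agents suffice to rule out both this combination and every positive fraction of the maximin share~\cite{PVYZ}.

Theorem~\ref{thm:efmms} uses the existence of envy-free cake divisions with connected pieces~\cite{Stromquist,Su}. Bil\`o et al.~\cite{Bilo} and Igarashi~\cite{Igarashi} carried this method over to items on a path and obtained approximate envy-freeness. Deriving maximin shares from the small number of cuts is an idea of~\cite{Bilo}. Our new ingredient is a continuous extension of the valuations that can be rounded without creating any envy (Lemma~\ref{lem:path}). The bound on the Nash welfare adapts the observation of Arunachaleswaran et al.~\cite{ABKR} that envy-free connected divisions have large Nash welfare, and uses the sparsity of extreme points as in~\cite{LST}.

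\section{Preliminaries}

\paragraph{Problem Instance.}
An instance has agents $N=\{1,\dots,n\}$, goods $g_1,\dots,g_m$, and a finite set $M$ of machines. Machine $s$ has a supply vector $\bq_s\in\mathbb{Z}_{\ge0}^m$. Agent $i$ has a non-zero demand vector $\bd_i\in\mathbb{Z}_{\ge0}^m$ and a set $M_i\subseteq M$ of machines that it may use. The instance has \emph{no placement constraints} if $M_i=M$ for all $i$. Vectors are compared coordinatewise.

An \emph{allocation} $\X$ gives every agent $k$ a bundle $\X_k=(\mathbf{x}_{ks})_{s\in M}$ with $\mathbf{x}_{ks}\in\mathbb{Z}_{\ge0}^m$, such that $\sum_k\mathbf{x}_{ks}\le\bq_s$ for every machine $s$.

\paragraph{Leontief Utility.}
Let $\varphi_i(\mathbf{x})=\min_{j:\,d_{ij}>0}x_j/d_{ij}$. Agent $i$ values a bundle by the number of tasks that it can run with it:
\[
u_i(\X_k)=\sum_{s\in M_i}\fl{\varphi_i(\mathbf{x}_{ks})}.
\]
Let $c_{is}=\varphi_i(\bq_s)$ for $s\in M_i$, and $c_{is}=0$ otherwise. Agent $i$ alone can run $C_{is}=\fl{c_{is}}$ tasks on machine $s$, and $C_i=\sum_sC_{is}$ tasks in total. In Section~\ref{sec:efmms} only, we also allow \emph{machine-dependent demands}, where a vector $\bd_{is}$ replaces $\bd_i$ on machine $s$ in all definitions.

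\paragraph{Fairness and Efficiency.}
An allocation $\X$ is
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{envy-free} (EF) if $u_i(\X_k)\le u_i(\X_i)$ for all $i,k$, and \emph{EF1} if $u_i(\X_k)\le u_i(\X_i)+1$ for all $i,k$;
\item \emph{PO} if no allocation is at least as good for all agents and better for one of them;
\item \emph{SI} if every agent $i$ gets at least its \emph{SI share} $\sum_s\fl{c_{is}/n}$, the value of a $1/n$ slice of every machine;
\item \emph{MMS} if every agent $i$ gets at least $\mu_i=\fl{C_i/n}$.
\end{itemize}
As in~\cite{PPS,IJP}, EF1 refers to one task and not to one copy. The number $\mu_i$ is the maximin share~\cite{Budish} of agent $i$, i.e., the largest value that $i$ can secure by forming $n$ bundles and taking the worst one. Indeed, the values of $n$ disjoint bundles sum to at most $C_i$, and $C_i$ tasks can be dealt out evenly. As $\sum_s\fl{c_{is}/n}=\sum_s\fl{C_{is}/n}\le\mu_i$, MMS implies SI. On one machine, the two coincide.

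For $K\ge1$, we say that $\X$ is \emph{$K$-EF1} if $u_i(\X_k)\le K(u_i(\X_i)+1)$ for all $i,k$. It is \emph{$K$-PO} if no allocation $\Z$ has $u_i(\Z_i)\ge K(u_i(\X_i)+1)$ for all $i$. These are relaxations of EF1 and PO. The \emph{shifted Nash welfare} is $\NW(\X)=\prod_i(u_i(\X_i)+1)^{1/n}$.

\paragraph{Schedules.}
A \emph{schedule} is an allocation with $\mathbf{x}_{is}=t_{is}\bd_i$, where the $t_{is}$ are non-negative integers and $t_{is}=0$ for $s\notin M_i$. Agent $i$ then \emph{runs} $t_{is}$ tasks on $s$, and its utility is $t_i=\sum_st_{is}$. A vector $\bt\in\mathbb{Z}_{\ge0}^n$ is \emph{feasible} if it is the utility vector of a schedule. Every non-negative integer vector below a feasible vector is feasible.

\begin{observation}\label{obs:trim}
Removing from every bundle the copies that its owner does not use turns an allocation into a schedule. This preserves every $u_i(\X_i)$ and increases no $u_i(\X_k)$. Hence, it preserves all the properties defined above.
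\end{observation}

\section{EF1 and PO: Existence and Computation}\label{sec:ef1po}

We hand out tasks one at a time, and we decide where they run only at the end. Call positive numbers $\sigma_1,\dots,\sigma_n$ \emph{consistent sizes} if, for all agents $i,k$ and all $\rho>0$,
\[
\rho\,\bd_i\le\bd_k\quad\Longrightarrow\quad\rho\,\sigma_i\le\sigma_k.
\]
For example, the sizes $\sigma_i=\sum_jd_{ij}$ are consistent. Let $\be_i$ denote the $i$-th unit vector.

\medskip\noindent\textbf{Algorithm.}
Start with $\bt=\mathbf{0}$. While $\bt+\be_i$ is feasible for some agent $i$, choose such an agent with minimum $(t_i+1)\sigma_i$, breaking ties by index, and increase $t_i$ by one. Return any schedule with utility vector $\bt$.

\begin{theorem}\label{thm:ef1po}
For any consistent sizes, the algorithm returns an EF1 and PO allocation. With numbers encoded in binary, an EF1 and PO allocation can be computed in FPT time parameterized by $n+|M|$, and in polynomial time if $|M|=1$.
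\end{theorem}

\begin{proof}
Let $\X$ be the returned schedule and $\bt$ its utility vector. No vector $\bt+\be_i$ is feasible, so $\X$ is PO.

Suppose that $u_i(\X_k)\ge t_i+2$, and let $\rho=\varphi_i(\bd_k)$. Since $u_i(\X_k)=\sum_{s\in M_i}\fl{\rho\,t_{ks}}$, we have $\rho>0$ and $\rho\,t_k\ge t_i+2$. Moreover, on some machine $s\in M_i$, agent $k$ runs at least $c=\lceil1/\rho\rceil$ tasks. As $c\,\bd_k\ge c\rho\,\bd_i\ge\bd_i$, we can replace $c$ of these tasks by one task of $i$. Thus, $\bt+\be_i-c\,\be_k$ is feasible.

Let $\bt'$ be the vector just before the algorithm gave $k$ its $(t_k-c+1)$-th task. Then $\bt'\le\bt-c\,\be_k$, so $\bt'+\be_i$ is feasible. The algorithm chose $k$ although it could have chosen $i$, and therefore
\[
(t_k-c+1)\,\sigma_k\le(t'_i+1)\,\sigma_i\le(t_i+1)\,\sigma_i.
\]
However, $t_k-c+1>t_k-1/\rho\ge(t_i+1)/\rho$, and $\sigma_k\ge\rho\,\sigma_i$ by consistency. Hence, $(t_k-c+1)\sigma_k>(t_i+1)\sigma_i$, a contradiction. So $\X$ is EF1.

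For the running time, take $\sigma_i=\sum_jd_{ij}$. The algorithm considers the $\tau$-th task of agent $i$ in increasing order of the integer key $n\tau\sigma_i+i$. Once a task of $i$ is rejected as infeasible, $i$ never receives another task and can be dropped. Between two rejections, all tasks of the remaining agents are accepted. We can therefore find the next rejection by binary search over the keys. The key of the rejected task of $i$ is at most $n(C_i+1)\sigma_i+n$, and there are $n$ rejections, so polynomially many feasibility tests suffice.

Each test is an integer linear program in the $n|M|$ variables $t_{is}$. Such programs can be solved in FPT time parameterized by the number of variables~\cite{Lenstra}. If $|M|=1$, then $\bt$ determines the schedule, and the test is immediate.
\end{proof}

On one machine without placement constraints, the completion step of~\cite[Section~5]{IJP} applies to every EF1 and PO schedule. Theorem~\ref{thm:ef1po} thus also improves their running time for a complete EF1 and PO allocation from pseudo-polynomial to polynomial.

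\section{Exact Envy-Freeness with Maximin Shares}\label{sec:efmms}

If we give up exact Pareto optimality, then both fairness guarantees can be strengthened.

\begin{theorem}\label{thm:efmms}
Every instance, even with machine-dependent demands, has an allocation $\X$ that is EF and MMS and satisfies $\NW(\Z)\le(16m+1)\,\NW(\X)$ for every allocation $\Z$. In particular, $\X$ is $(16m+1)$-PO.
\end{theorem}

The proof has three steps. First, we show how to divide a path of items without envy when every marginal value is $0$ or $1$. Second, we arrange the machines along a path, which gives EF and MMS for every order of the machines. Third, we choose an order that gives the welfare bound. We use the following classical result.

\begin{proposition}[\cite{Stromquist,Su}]\label{prop:cake}
Let $\Lambda>0$, and let $F_1,\dots,F_n$ be continuous non-negative functions on $\{(\alpha,\beta):0\le\alpha\le\beta\le\Lambda\}$ with $F_i(\alpha,\alpha)=0$ for all $\alpha$. Then there are points $0=\alpha_0\le\dots\le\alpha_n=\Lambda$ and a permutation $\pi$ such that $F_i(\alpha_{\pi(i)-1},\alpha_{\pi(i)})\ge F_i(\alpha_{r-1},\alpha_r)$ for all $i$ and $r$.
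\end{proposition}

The version in~\cite{Su} assumes that no agent ever chooses an empty piece. To obtain the form above, apply it to $F_i(\alpha,\beta)+\varepsilon(\beta-\alpha)$ and pass to a convergent subsequence as $\varepsilon\to0$.

\paragraph{Step 1: Dividing a path.}
Consider items $1,\dots,\Lambda$, and identify item $e$ with the segment $[e-1,e]$. An \emph{interval} is a possibly empty set of consecutive items. A valuation $v$ on intervals has \emph{unit marginals} if $v(\emptyset)=0$ and extending an interval by one item increases its value by $0$ or $1$.

We would like a continuous function whose integer part is the value of the items inside $[\alpha,\beta]$. In general there is none, because this value can drop by two when both ends move slightly inwards. Instead, we let $[\alpha,\beta]$ offer a choice between two intervals, and we use the same two intervals for all agents.

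\begin{lemma}\label{lem:path}
Let $v_1,\dots,v_n$ have unit marginals. There are pairwise disjoint intervals $I_1,\dots,I_n$ and real points $0=\alpha_0\le\dots\le\alpha_n=\Lambda$ such that, for every agent $i$,
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $v_i(I_i)\ge v_i(I_k)$ for every agent $k$, and
\item $v_i(I_i)\ge v_i(I)$ for every interval $I$ that lies inside one of the pieces $[\alpha_{r-1},\alpha_r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $a\ge0$ and a real $\beta\le\Lambda$, let $I(a,\beta)$ be the set of items $e$ with $a<e\le\beta$. Define $w_i(a,\beta)=v_i(I(a,\beta))$ for integer $\beta$, and interpolate linearly in $\beta$ between consecutive integers. Then $w_i(a,\beta)=0$ for $\beta\le a$, and $w_i(a+1,\beta)\le w_i(a,\beta)$. As the marginals are $0$ or $1$,
\begin{equation}\label{eq:floor}
\fl{w_i(a,\beta)}=v_i(I(a,\beta))\qquad\text{for every real }\beta\le\Lambda.
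\end{equation}
For $0\le\alpha\le\beta\le\Lambda$ and $a=\fl{\alpha}$, define
\begin{equation}\label{eq:F}
F_i(\alpha,\beta)=\max\bigl\{\,w_i(a+1,\beta),\ w_i\bigl(a,\,\beta-(\alpha-a)\Lambda\bigr)\bigr\}.
\end{equation}
For a fixed integer $a$, the right-hand side is continuous on the closed strip $a\le\alpha\le a+1$. It equals $w_i(a,\beta)$ at $\alpha=a$. It equals $w_i(a+1,\beta)$ at $\alpha=a+1$, because $\beta-\Lambda\le0$. The formulas of adjacent strips thus agree on their common boundary, and $F_i$ is continuous. Moreover, $F_i(\alpha,\alpha)=0$, since $\alpha\le a+1$ and $\alpha-(\alpha-a)\Lambda\le a$.

Take $\alpha_0,\dots,\alpha_n$ and $\pi$ from Proposition~\ref{prop:cake}. For the $r$-th piece $[\alpha,\beta]=[\alpha_{r-1},\alpha_r]$ and $a=\fl{\alpha}$, let
\[
J_r=I(a+1,\beta)\qquad\text{and}\qquad J'_r=I\bigl(a,\,\beta-(\alpha-a)\Lambda\bigr).
\]
Both contain only items $e$ with $\alpha<e\le\beta$, so intervals that belong to different pieces are disjoint. By \eqref{eq:floor} and \eqref{eq:F}, every agent $i$ has
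\[
\fl{F_i(\alpha_{r-1},\alpha_r)}=\max\{v_i(J_r),v_i(J'_r)\}.
\]
Let $I_i$ be the one of $J_{\pi(i)}$ and $J'_{\pi(i)}$ that agent $i$ prefers. Taking integer parts in Proposition~\ref{prop:cake} gives $v_i(I_i)\ge\max\{v_i(J_r),v_i(J'_r)\}$ for every $r$. This proves (i).

An interval inside the $r$-th piece $[\alpha,\beta]$ is contained in $I(\lceil\alpha\rceil,\beta)$. The latter equals $J'_r$ if $\alpha$ is an integer and $J_r$ otherwise. This proves (ii).
\end{proof}

\paragraph{Step 2: Arranging the machines along a path.}
Choose a positive integer $L$ that is at least every $c_{is}$ and is divisible by every positive $C_{is}$. Represent every machine by $L$ consecutive items, and concatenate the machines in any order, so that $\Lambda=L|M|$. An item of machine $s$ stands for the real vector $\bq_s/L$; the final bundles will nevertheless be integral. If an interval $I$ contains $\ell_s(I)$ items of machine $s$, let
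\[
v_i(I)=\sum_{s\in M}\fl{c_{is}\,\ell_s(I)/L}.
\]
These valuations have unit marginals because $c_{is}\le L$. Apply Lemma~\ref{lem:path}, and let every agent $k$ run $t_{ks}=\fl{c_{ks}\,\ell_s(I_k)/L}$ tasks on every machine $s$. Call the result $\X$, and let $t_k=\sum_st_{ks}=v_k(I_k)$.

For every machine $s$ with $C_{is}>0$, split its $L$ items into $C_{is}$ consecutive blocks of equal length. We call these blocks the \emph{slots} of agent $i$. There are $C_i$ of them.

\begin{lemma}\label{lem:line}
For every order of the machines, $\X$ is a schedule that is EF and MMS. Moreover, every piece $[\alpha_{r-1},\alpha_r]$ contains at most $t_i$ whole slots of agent $i$.
\end{lemma}

\begin{proof}
Since $c_{ks}\bd_{ks}\le\bq_s$, we have $t_{ks}\bd_{ks}\le(\ell_s(I_k)/L)\,\bq_s$. The intervals $I_k$ are disjoint, so no supply is exceeded. The same inequality gives $u_i(\X_k)\le v_i(I_k)$. By Lemma~\ref{lem:path}(i), this is at most $v_i(I_i)=u_i(\X_i)$, so $\X$ is EF.

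As $c_{is}\ge C_{is}$, an interval containing $h$ whole slots of $i$ has value at least $h$ for $i$. By Lemma~\ref{lem:path}(ii), every piece therefore contains at most $t_i$ whole slots of $i$. A slot that lies in no piece has one of $\alpha_1,\dots,\alpha_{n-1}$ in its interior, and there are at most $n-1$ such slots. Hence, $C_i\le nt_i+n-1$, i.e., $t_i\ge\fl{C_i/n}$.
\end{proof}

\paragraph{Step 3: Choosing the order.}
Let $\nu_i$ be the measure on $[0,\Lambda]$ that spreads mass $1$ uniformly over every slot of $i$. We choose the order so that a large part of a given schedule can be represented by few segments.

\begin{lemma}\label{lem:order}
Let $\bt^\star$ be feasible. For some order of the machines, there are at most $3n$ real segments of $[0,\Lambda]$ with disjoint interiors, each owned by one agent, such that the segments of every agent $i$ have total $\nu_i$-measure at least $t_i^\star/(2m)$.
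\end{lemma}

\begin{proof}
Take a schedule $(t^\star_{is})$ with utility vector $\bt^\star$, and fix a machine $s$. If $t^\star_{is}>0$, then $t^\star_{is}/c_{is}$ is the fraction that $i$ uses of the supply of some good on $s$, namely a good that attains the minimum in $c_{is}$. Grouping the agents by this good shows that these fractions sum to at most $m$. Moreover, $t^\star_{is}>0$ implies $C_{is}\ge1$ and thus $c_{is}\le2C_{is}$.

Put $f_{is}=t^\star_{is}/(2mC_{is})$ if $t^\star_{is}>0$, and $f_{is}=0$ otherwise. This is a point of the polytope
\[
f\ge0,\qquad\sum_if_{is}\le1\quad(s\in M),\qquad\sum_sC_{is}f_{is}=\frac{t_i^\star}{2m}\quad(i\in N).
\]
Replace $f$ by a vertex of this polytope, and let $\delta_s$ be the number of agents with $f_{is}>0$. The number of positive coordinates of a vertex is at most $n$ plus the number of tight machine constraints. A tight machine has $\delta_s\ge1$, so $\sum_{s:\,\delta_s\ge1}(\delta_s-1)\le n$. Consequently, $\sum_{s:\,\delta_s\ge2}\delta_s\le2n$.

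Order the machines so that, for every agent $i$, the machines with $\delta_s=1$ and $f_{is}>0$ are consecutive. They form one segment owned by $i$. Inside every machine $s$ with $\delta_s\ge2$, give a segment of length $f_{is}L$ to every agent $i$ with $f_{is}>0$. There are at most $3n$ segments in total, and those of $i$ have $\nu_i$-measure at least $\sum_sC_{is}f_{is}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efmms}]
Let $\Z$ be a schedule that maximizes $\NW$, and let $\bt^\star$ be its utility vector. Order the machines as in Lemma~\ref{lem:order}, and construct $\X$ as in Step~2. By Lemma~\ref{lem:line}, $\X$ is EF and MMS.

A piece contains at most $t_i$ whole slots of $i$ and parts of at most two more. Its $\nu_i$-measure is thus at most $t_i+2\le2(t_i+1)$. The points $\alpha_1,\dots,\alpha_{n-1}$ split the segments of Lemma~\ref{lem:order} into at most $4n$ parts, each of which lies inside a piece. If agent $i$ owns $p_i$ of these parts, then $t_i^\star/(2m)\le2p_i(t_i+1)$. By the AM--GM inequality,
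\[
\frac{\NW(\Z)}{\NW(\X)}\le\frac1n\sum_{i\in N}\frac{t_i^\star+1}{t_i+1}\le\frac1n\sum_{i\in N}(4mp_i+1)\le16m+1.
\]
An allocation giving every agent $i$ at least $(16m+1)(t_i+1)$ tasks would violate this bound, so $\X$ is $(16m+1)$-PO.
\end{proof}

Applying Pareto improvements to $\X$ for as long as possible gives the remaining pair of guarantees.

\begin{corollary}\label{cor:pomms}
Every instance has an allocation that is PO and MMS.
\end{corollary}

The welfare bound of Theorem~\ref{thm:efmms} is optimal up to a logarithmic factor, even if we ask only for SI.

\begin{proposition}\label{prop:nash}
There are instances with placement constraints and arbitrarily large $m$ in which $\max_{\Z}\NW(\Z)=\Omega(m/\log m)\cdot\NW(\X)$ for every SI allocation $\X$.
\end{proposition}

\begin{proof}
Let $n\ge3$, $R=\fl{n/\log_2(n+1)}$ and $m=n-R\ge n/2$. There are $R$ machines, each with $n$ copies of every good. For $j\le m$, agent $y_j$ demands $n$ copies of $g_j$ and may use every machine. For $r\le R$, agent $z_r$ demands one copy of every good and may use only machine $r$.

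In an SI allocation $\X$, every $z_r$ runs a task, so no $y_j$ runs any. Thus, $\NW(\X)\le(n+1)^{R/n}\le2$. Giving every $y_j$ one task on every machine yields a shifted Nash welfare of $(R+1)^{1-R/n}\ge(R+1)/2$.
\end{proof}

\section{Incompatibility of the Three Guarantees}\label{sec:no}

Our three counterexamples share one idea. An agent $z$ has to be served, and its efficient location would cause envy. At any other location, it displaces several other tasks. This alone is not enough, since an allocation could be PO by giving $z$ so many tasks at the inefficient location that they cannot be moved elsewhere. A group $W$ of agents with small tasks prevents this, because their envy limits the number of tasks of $z$.

By Observation~\ref{obs:trim}, it suffices to consider schedules. A dominating schedule remains dominating when its unused copies are assigned arbitrarily. The results therefore also hold if all allocations are required to be complete.

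\subsection{Two Machines}

\begin{theorem}\label{thm:two}
The instance of Example~\ref{ex:intro}, which has two machines, four goods and placement constraints, has no allocation that is EF1, PO and SI.
\end{theorem}

\begin{proof}
Consider an EF1 and SI schedule. Agent $z$ can run $20$ tasks on $B$, and each of $y_1,y_2,y_3$ can run $20$ tasks on $A$. As $n=20$, each of these four agents runs at least one task.

If $z$ runs a task on $A$, then every agent in $P$ values its bundle at $150$ or more, and so runs at least $149$ tasks. This needs $6\cdot298+301>2001$ cores on $A$. If $z$ runs at least two tasks on $B$, then every agent in $W$ values its bundle at $301$ or more, and so runs at least $300$ tasks. This needs $10\cdot600+602>6020$ cores on $B$. Hence, $z$ runs exactly one task, and this task is on $B$. It leaves only $19$ accelerators of each kind there, so $y_1,y_2,y_3$ run all their tasks on $A$.

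Every task other than that of $z$ uses an even number of cores. Since $2001$ and $6020-301$ are odd, each machine has an idle core. Move one task of each of $y_1,y_2,y_3$ to $B$, and move the task of $z$ to $A$. On $A$, the $300$ released cores, the idle core and the released accelerators suffice for $z$. On $B$, all accelerators and at least $302$ cores are available, so the three tasks fit and leave two cores. These give an agent in $W$ one more task. Thus, the schedule is not PO.
\end{proof}

\subsection{No Placement Constraints}

Without placement constraints, an agent that envies a task of $z$ can use every machine that this task fits on. We therefore let envy arise only from several tasks of $z$ on the same machine, and we give $z$ many machines that are too small for the envious agents. A new group $O$ needs all of these small machines, unless it displaces other tasks elsewhere.

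\begin{theorem}\label{thm:free}
There is an instance without placement constraints that has no allocation that is EF1, PO and MMS.
\end{theorem}

\begin{proof}
There are $n=14000$ agents; let $H=3n$. The goods are $a,b,e,f$ and $h_1,\dots,h_{250}$. The supplies and demands are as follows.
\begin{center}\small
\begin{tabular}{lrrrrrl}
\toprule
 & number & $a$ & $b$ & $e$ & $f$ & $h_1,\dots,h_{250}$\\
\midrule
Machine $A$ & $1$ & $n$ & $12$ & $n$ & $0$ & $nH$ of each\\
Machine $B$ & $1$ & $250$ & $2H$ & $0$ & $H$ & $H$ of each\\
Small machines & $H$ & $40$ & $2$ & $2$ & $1$ & $1$ of each\\
\midrule
Agent $z$ & $1$ & $40$ & $2$ & $2$ & $0$ & none\\
Group $P$ & $250$ & $60$ & $0$ & $3$ & $0$ & none\\
Agents $y_j$ & $250$ & $1$ & $0$ & $0$ & $0$ & $H$ of $h_j$ only\\
Group $O$ & $7000$ & $0$ & $2$ & $0$ & $1$ & $1$ of each\\
Group $W$ & $6499$ & $0$ & $1$ & $0$ & $0$ & none\\
\bottomrule
\end{tabular}
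\end{center}
Tasks of $z$ fit only on $A$ and on the small machines, and tasks of $P$ fit only on $A$. Tasks of $y_j$ fit only on $A$ and $B$. Tasks of $O$ fit only on $B$ and on the small machines.

Agent $z$ can run $H=3n$ tasks on the small machines, so its maximin share is at least $3$. An agent in $O$ can run $2H=6n$ tasks, so its share is $6$. Every $y_j$ can run $n$ tasks on $A$, so its share is at least $1$. Consider an EF1 and MMS schedule.

First, we bound the utilities of $z$ and $O$. There are $4H+12=168012$ copies of $b$, and $O$ uses at least $84000$ of them. Since $84012<13\cdot6499$, some agent in $W$ runs at most $12$ tasks. This agent values a bundle by its total number of copies of $b$. By EF1, no bundle contains more than $13$ such copies. Hence, every agent in $O$ runs exactly $6$ tasks, for a total of $H$, and $z$ runs at most $6$ tasks.

Next, we locate the tasks. Since $60\cdot250>n$, some agent in $P$ runs no task. It values three tasks of $z$ on $A$ at $2$, so $z$ runs at most two tasks on $A$. Thus, $z$ runs a task on a small machine, which then has no room for a task of $O$. Each of the other $H-1$ small machines holds at most one task of $O$, so some task of $O$ runs on $B$. It uses a copy of every $h_j$. Therefore, no $y_j$ runs a task on $B$, and every $y_j$ runs a task on $A$.

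Finally, we construct a Pareto improvement. Remove all tasks of $z$, $O$ and $W$. Put the $H$ tasks of $O$ back on the $H$ small machines. Move one task of every $y_j$ from $A$ to the now empty machine $B$, which releases $250$ copies of $a$ on $A$. Put all tasks of $z$ back on $A$. They need at most $240$ copies of $a$ and at most $12$ copies each of $b$ and $e$. These are available, as $P$ uses at most $700$ copies of $e$. The remaining copies of $a$ and the released copies of $h_1$ let $y_1$ run an additional task on $A$.

The total use of $b$ by $z$ and $O$ is unchanged, and a task of $W$ needs just one copy of $b$ on any machine. So all tasks of $W$ can be put back. Agent $y_1$ gains and no agent loses, so the schedule is not PO.
\end{proof}

\subsection{Approximate Guarantees}

The Pareto improvements above add a single task. We now show that the gain can be large for all agents at once, even under much weaker fairness requirements.

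\begin{theorem}\label{thm:gap}
For every integer $K\ge1$, there is an instance with placement constraints, $5K^2+1$ machines, and $\mathcal{O}(K^{11})$ agents and goods with the following property. No allocation is $K$-EF1, is $K$-PO, and gives at least one task to every agent with a positive SI share.
\end{theorem}

\begin{proof}
Let
\[
R=5K^2,\quad Q=12K^2,\quad L=RQ,\quad D=14K^3,\quad T=6RLD,\quad n=QT.
\]
Then $n=\mathcal{O}(K^{11})$ and $R\le T$. The agents are $z_1,\dots,z_R$, two groups $P$ and $W$ of $T$ agents each, and a group $Y$ of $n-2T-R$ agents. The goods are $a$, $b$, and one good $h_y$ for every $y\in Y$, so $m\le n$. The machines are $A,B_1,\dots,B_R$. In the table, $*$ stands for $n^2DL$ copies, a supply that no schedule exhausts.
\begin{center}\small
\begin{tabular}{lccll}
\toprule
 & $a$ & $b$ & goods $h_y$ & may use\\
\midrule
Machine $A$ & $nL$ & $*$ & $*$ of each & \\
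Machine $B_r$ & $*$ & $n$ & $n$ of each & \\
\midrule
Agent $z_r$ & $DL$ & $1$ & $1$ of each & $A$, $B_r$\\
Agent $y\in Y$ & $L$ & $0$ & $n$ of $h_y$ only & all machines\\
Group $P$ & $L$ & $0$ & none & $A$\\
Group $W$ & $1$ & $1$ & none & all machines\\
\bottomrule
\end{tabular}
\end{center}
Agent $z_r$ can run $n$ tasks on $B_r$, and every $y\in Y$ can run $n$ tasks on $A$. Their SI shares are therefore positive. Consider a $K$-EF1 schedule with utility vector $\bt$ in which each of these agents runs a task.

Machine $A$ holds at most $n$ tasks of $P$, so some agent in $P$ runs at most $Q$ tasks. This agent values a task of $z_r$ on $A$ at $D>K(Q+1)$. Hence, every $z_r$ runs its tasks on $B_r$, where it uses a copy of every $h_y$. It follows that the agents in $Y$ run all their tasks on $A$. They leave at most $(2T+R)L\le3TL$ copies of $a$ on $A$ for the other agents.

Consequently, some agent in $P$ runs at most $3$ tasks. It values the bundle of every $k\in P\cup Y$ at $t_k$, so $t_k\le4K$, and
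\begin{equation}\label{eq:PY}
K(t_k+1)\le5K^2=R\qquad\text{for }k\in P\cup Y.
\end{equation}
The group $W$ runs at most $3TL$ tasks on $A$ and at most $Rn=TL$ tasks on the other machines. So some agent in $W$ runs at most $4L$ tasks. It values the bundle of every $k\in W\cup\{z_1,\dots,z_R\}$ at $t_k$, so $t_k\le K(4L+1)$, and
\begin{equation}\label{eq:Wz}
K(t_k+1)\le6K^2L\qquad\text{for }k\in W\cup\{z_1,\dots,z_R\}.
\end{equation}

Now consider the following schedule. Every $y\in Y$ runs one task on each of $B_1,\dots,B_R$. On $A$, every agent in $P$ runs $R$ tasks, and every agent in $W\cup\{z_1,\dots,z_R\}$ runs $6K^2L$ tasks. The number of copies of $a$ used on $A$ is
\[
TRL+6K^2LT+R\cdot6K^2L\cdot DL=(5+6+1)K^2TL=nL,
\]
so this is a valid schedule. By \eqref{eq:PY} and \eqref{eq:Wz}, it gives every agent $k$ at least $K(t_k+1)$ tasks. Thus, the original schedule is not $K$-PO.
\end{proof}

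By Theorems~\ref{thm:efmms} and~\ref{thm:gap}, the smallest integer $K$ for which every instance with $m$ goods has an EF, MMS and $K$-PO allocation lies between $\Omega(m^{1/11})$ and $16m+1$. A gap as in Theorem~\ref{thm:gap} requires that some agent is unable to use some machine, as our last result shows.

\begin{corollary}\label{cor:large}
Suppose that there are no placement constraints and that $C_{is}\ge\kappa\ge1$ for all agents $i$ and machines $s$. Then some EF1 and PO allocation gives every agent $i$ at least $\fl{\frac{\kappa}{\kappa+1}\cdot\frac{C_i}{n}}$ tasks.
\end{corollary}

\begin{proof}
Let $H_i=\sum_sc_{is}$, so that $\frac{\kappa}{\kappa+1}H_i\le C_i\le H_i$. If $\rho\,\bd_i\le\bd_k$, then $c_{is}\ge\rho\,c_{ks}$ on every machine $s$. Hence, the sizes $\sigma_i=1/H_i$ are consistent, and we can use them in the algorithm of Section~\ref{sec:ef1po}.

Let $\lambda=\frac{\kappa}{(\kappa+1)n}$ and $b_i=\fl{\lambda H_i}$. Then $b_i\le\mu_i$, so $\mathbf{b}$ is feasible by Theorem~\ref{thm:efmms}. Suppose that the current vector satisfies $\bt\le\mathbf{b}$. An agent with $t_i<b_i$ can receive another task and has $(t_i+1)\sigma_i\le\lambda$. An agent with $t_i=b_i$ has $(t_i+1)\sigma_i>\lambda$. The algorithm therefore passes through $\mathbf{b}$, and $b_i\ge\fl{\lambda C_i}$. Its output is EF1 and PO by Theorem~\ref{thm:ef1po}.
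\end{proof}

\section{Outlook}

When indivisible Leontief tasks run on several machines, an operator can always promise any two of EF1, PO and SI, and in general cannot promise all three. If the operator chooses fairness, then exact envy-freeness and full maximin shares are available together, at a worst-case loss of efficiency that is polynomial in the number of goods.

Several questions remain. Our proof of Theorem~\ref{thm:efmms} is topological, and we do not know whether an EF and MMS allocation can be found in polynomial time. We also do not know whether Theorem~\ref{thm:ef1po} extends to machine-dependent demands, or for which instances the positive results hold when every copy must be assigned. Finally, our counterexamples leave open whether EF1, PO and SI are compatible for at most three goods, or in the absence of placement constraints, where Theorem~\ref{thm:free} uses the stronger MMS guarantee.

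\begin{thebibliography}{99}\small

\bibitem{ABKR} E.~R. Arunachaleswaran, S.~Barman, R.~Kumar, and N.~Rathi. Fair and efficient cake division with connected pieces. In \emph{WINE}, 2019. arXiv:1907.11019.

\bibitem{Bilo} V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131, 2022. arXiv:1808.09406.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{FGP} E.~Friedman, A.~Ghodsi, and C.-A. Psomas. Strategyproof allocation of discrete jobs on multiple machines. In \emph{EC}, 2014.

\bibitem{DRF} A.~Ghodsi, M.~Zaharia, B.~Hindman, A.~Konwinski, S.~Shenker, and I.~Stoica. Dominant resource fairness: Fair allocation of multiple resource types. In \emph{NSDI}, 2011.

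\bibitem{Igarashi} A.~Igarashi. How to cut a discrete cake fairly. In \emph{AAAI}, 2023. arXiv:2209.01348.

\bibitem{IJP} T.~Inamdar, P.~Jain, and P.~Pandey. Envy-free allocation of indivisible goods under Leontief preferences. arXiv:2609.28308, 2026.

\bibitem{Lenstra} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research}, 8(4), 1983.

\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46, 1990.

\bibitem{MS} S.~Mackenzie and M.~Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811, 2026.

\bibitem{PPS} D.~C. Parkes, A.~D. Procaccia, and N.~Shah. Beyond dominant resource fairness: Extensions, limitations, and indivisibilities. \emph{ACM Transactions on Economics and Computation}, 3(1), 2015.

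\bibitem{Psomas} C.-A. Psomas. \emph{Strategyproof Allocation of Multidimensional Tasks on Clusters}. Master's thesis, University of Athens, 2014.

\bibitem{PVYZ} S.~Pyne, V.~Viswanathan, W.~Yang, and Y.~Zick. Fair allocation with dichotomous preferences over item complements. arXiv:2610.15801, 2026.

\bibitem{Stromquist} W.~Stromquist. How to cut a cake fairly. \emph{American Mathematical Monthly}, 87(8), 1980.

\bibitem{Su} F.~E. Su. Rental harmony: Sperner's lemma in fair division. \emph{American Mathematical Monthly}, 106(10), 1999.

\bibitem{DRFH} W.~Wang, B.~Li, and B.~Liang. Dominant resource fairness in cloud computing systems with heterogeneous servers. In \emph{INFOCOM}, 2014. arXiv:1308.0083.

\bibitem{TSF} W.~Wang, B.~Li, B.~Liang, and J.~Li. Multi-resource fair sharing for datacenter jobs with placement constraints. In \emph{SC}, 2016.

\end{thebibliography}
\end{document}
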